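# Misspecified Nonparametric Instrumental Variables on Compact Parameter Sets: Influence Functions, Cube Root Limits, and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric instrumental variables (NPIV) estimators are often used when their orthogonality conditions have no exact solution. Ichimura and Newey conjectured that the influence function then fails to exist for quantile residuals but not for expectiles. We prove the quantile conjecture for weighted averages of the unknown function, on any compact parameter set where the minimizer is unique and the average is free to vary. The data are i.i.d. with a positive, sufficiently smooth density on a rectangle. We obtain limit distributions when instruments are unrestricted and the parameter set is a Sobolev ball of order above the regressor dimension. There, on an open dense set of densities, the norm bound binds and the problem is well posed, without completeness or source conditions. On that set the quantile estimator converges in Sobolev norm at rate $n^{1/3}$ to an infinite dimensional Chernoff law, while the expectile estimator is root-n consistent with an explicit influence function. With $s$ derivatives of the density in the outcome, the local minimax rate in the quantile case is $n^{-s/(2s+1)}$, and smoothing attains it.

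## 1 Introduction

Structural functions in demand analysis and program evaluation are often estimated from orthogonality conditions with endogenous regressors. Such conditions are seldom thought to hold exactly. An NPIV estimator then converges to the function that comes closest to satisfying them, and standard errors should describe its variation around that limit.

Ichimura and Newey (2022), building on Newey (1994), obtain influence functions by differentiating the probability limit of an estimator. Their Appendix C treats misspecified NPIV and contains one term whose existence is assumed. They conjecture that this term generally does not exist for quantile residuals, so that root-n consistency fails, and that expectiles escape the difficulty. Three questions follow. Is the conjecture true? If it is, how does the estimator behave? Could another estimator do better?

We first show that the quantile conjecture holds on any compact parameter set, provided that the minimizer is unique and the weighted average of interest can vary within the set. No second order condition is needed. The failure is a property of the probability limit, so no other estimator of that limit is locally uniformly root-n consistent either.

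We then study minimization over a Sobolev ball, as in Newey and Powell (2003), with unrestricted instruments and Sobolev order above the regressor dimension. For an open dense set of densities the model is misspecified, the norm bound binds, and the criterion grows quadratically in the Sobolev norm. On this set ill-posedness has no effect on rates. All continuous linear functionals, apart from multiples of one, converge at the same rate. That rate is $n^{1/3}$ for quantiles and $n^{1/2}$ for expectiles, whether the functional is an average or a value at a point. Smoothing the quantile residual gives the optimal rate, and undersmoothing gives a normal limit.

The closest earlier result is that of Hong and Li (2024), who obtain cube root asymptotics for misspecified nonsmooth GMM with finitely many parameters and moments, in the tradition of Kim and Pollard (1990). Here the parameter and the set of moments are both infinite dimensional. We also show that the required curvature is generic, and we give a lower bound for all estimators. Hall and Inoue (2003) study smooth misspecified GMM. Ai and Chen (2007) give conditions for root-n normality with smooth, misspecified conditional moments. Shen et al. (2026) develop debiased inference for linear inverse problems without solutions. Correctly specified quantile NPIV is studied by Chernozhukov, Imbens, and Newey (2007), Horowitz and Lee (2007), and Chen and Pouzo (2012, 2015).

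Several tools are borrowed. It is classical that a binding norm bound acts like a Tikhonov penalty. Smoothing a cube root estimator, and the resulting rate, parallel Horowitz (1992, 1993). Kaplan and Sun (2017) smooth parametric quantile IV moments. Creating a strong minimum by adding a bump is the device of Deville, Godefroy, and Zizler (1993).

In sum, under the conditions just described, we i) prove the quantile conjecture; ii) show that the Sobolev bounded problem is generically well posed; iii) derive its limit distributions; and iv) find the optimal rate. Section 2 describes the probability limit. Section 3 proves nonexistence of the influence function. Section 4 gives the results for Sobolev balls, and Section 5 concludes. The remaining proofs are in the Appendices.

## 2 The Probability Limit

The observations $W=(Y,Z,X)$ are i.i.d. on $[-M,M]\times[0,1]^d\times[0,1]^k$, where $M>1$. Here $Z$ contains regressors and $X$ instruments. For an integer $s\ge1$, let $\mathcal D_s$ be the set of strictly positive densities $f$ for which $\partial_y^i\partial_x^jf$ is continuous for all $i\le s$ and $|j|\le k$. The metric is the largest supremum norm of these derivatives, so $\mathcal D_s$ is an open subset of a complete metric space. No differentiability in $z$ is imposed. Throughout, $f\in\mathcal D_s$, and $c,C$ are positive constants that may change between uses.

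The residual is $\rho(W,\gamma)=r(Y-\gamma(Z))$, where for $0<p<1$
$$
r(u)=p-1(u<0)\quad\text{(quantile)},\qquad r(u)=|p-1(u<0)|\,u\quad\text{(expectile)}.
$$
Put $\Lambda(a,z,x)=\int r(y-a)f(y,z,x)\,dy$. It has two continuous derivatives in $a\in(-M,M)$, and $\partial_a\Lambda=-f(a,z,x)$ for quantiles. The conditional mean of the residual is
$$
\mu(\gamma)(x)=E[\rho(W,\gamma)\mid X=x]=f_X(x)^{-1}\int\Lambda(\gamma(z),z,x)\,dz .
$$
Let $\pi$ be the projection on a closed linear set $\mathcal B\subset L^2(F_X)$ of instruments. The NPIV population criterion is
$$
Q(\gamma)=\|\pi\mu(\gamma)\|_2^2 ,
$$
where $\|\cdot\|_2$ is the $L^2(F_X)$ norm. Write $\gamma(F)$ or $\gamma(f)$ for a minimizer over a set $\Gamma$. At the true distribution $F_0$ write $\gamma_0$, and put $\bar\pi=\pi\mu(\gamma_0)$. Misspecification means $\bar\pi\ne0$. The object of interest is $\theta(F)=\ell(\gamma(F))$ for a linear functional $\ell$, with true value $\theta_0$.

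Some restriction on $\Gamma$ is needed for the question to have content.

**Proposition 1:** *For the quantile residual, if $\Gamma$ contains all bounded measurable functions of $Z_1$, then $\inf_\Gamma Q=0$. Hence no minimizer has $\bar\pi\neq0$.*

**Proof:** Let $\gamma_j$ equal $M+1$ when the fractional part of $jz_1$ is below $p$, and $-M-1$ otherwise. Then $\rho(W,\gamma_j)$ is a bounded periodic function of $jZ_1$ whose average over a period is zero. Such functions converge weakly to zero, so $\mu(\gamma_j)(x)\to0$ for each $x$. Bounded convergence finishes the proof. *Q.E.D.*

From now on **$\Gamma$ is a compact subset of $C([0,1]^d)$ whose elements satisfy $\|\gamma\|_\infty\le M-1$.**

One family of deviations is used repeatedly. Let $w(y,z)$ be smooth in $y$, with each $y$-derivative bounded, and zero near $y=\pm M$. Let $q\in C^k([0,1]^k)$. Set $D=\partial_y$ for quantiles, and $D=\partial_y^2/(1-2p)$ for expectiles with $p\ne1/2$. Integration by parts gives $\int Dw\,dy=0$ and $\int r(y-a)Dw(y,z)\,dy=-w(a,z)$. So for small $t$,
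$$
f_t=f+t\,Dw(y,z)\,q(x)f_X(x) \tag{2.1}
$$
is a density with the same distribution of $(Z,X)$ as $f$, and its conditional residual mean is
$$
\mu_t(\gamma)=\mu(\gamma)-tP(\gamma)\,q,\qquad P(\gamma)=\int w(\gamma(z),z)\,dz. \tag{2.2}
$$
If $w$ and its $y$-derivatives are jointly continuous, then $f_t\to f$ in $\mathcal D_s$ as $t\to0$. With $a(\gamma)=E[q\,\pi\mu(\gamma)]$, the new criterion is
$$
Q_t(\gamma)=Q(\gamma)-2tP(\gamma)a(\gamma)+t^2P(\gamma)^2\|\pi q\|_2^2. \tag{2.3}
$$

## 3 Nonexistence of the Influence Function

An influence function is a $\psi$ with mean zero and finite variance such that
$$
\frac{d}{d\tau}\theta((1-\tau)F_0+\tau H)\Big|_{\tau=0+}=\int\psi\,dH \tag{3.1}
$$
for all $H$ with bounded density. In this Section the residual is the quantile residual, $\mathcal B$ is arbitrary, and $\ell(\gamma)=\int v(z)\gamma(z)\,dz$ with $v$ bounded. Our deviations preserve the distribution of $Z$, so expectations such as $E[v(Z)\gamma(Z)]$ are also covered.

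**Assumption 1:** *The minimizer $\gamma_0$ is unique and $\bar\pi\ne0$. There is a curve $\{\gamma^u:|u|<1\}$ in $\Gamma$, twice continuously differentiable in supremum norm, with $\gamma^0=\gamma_0$ and $\dot\ell:=d\ell(\gamma^u)/du|_{u=0}\ne0$.*

The curve ensures that $\Gamma$ does not itself fix the value of $\theta$. It exists, for example, if $\int v\ne0$ and small constants of either sign can be added to $\gamma_0$. Smoothness, additivity, monotonicity, and convexity restrictions are all allowed. At distributions other than $F_0$, $\gamma(F)$ may be any minimizer.

**Theorem 1:** *Suppose that Assumption 1 holds.*

*(a) For every $\varepsilon>0$ there is a bounded $S$ with $E[S]=0$ and $E[S^2]\le\varepsilon$ such that, for $dF_\tau=(1+\tau S)dF_0$,*
$$
\liminf_{\tau\downarrow0}\ \{\theta(F_\tau)-\theta_0\}/\tau\ge1 .
$$
*In particular no influence function exists.*

*(b) For every $L>0$ there is such a path on which every estimator $\hat\theta$ satisfies*
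$$
\liminf_{n\to\infty}\ \max_{\tau\in\{0,\,4L/\sqrt n\}}\Pr\nolimits_{F_\tau}\big(\sqrt n\,|\hat\theta-\theta(F_\tau)|>L\big)\ge1/3 .
$$

**Proof:** Choose a polynomial $q$ with $a_0:=E[q\bar\pi]>0$. Let $\chi$ be smooth, with compact support in $(-1,1)$ and $\chi(u)=u$ for $|u|\le1/2$. For $0<h\le1$ use (2.1) with
$$
w(y,z)=v(z)\,h\,\chi\big(\{y-\gamma_0(z)\}/h\big). \tag{3.2}
$$
The score $S_h=\partial_yw\,qf_X/f$ is bounded uniformly in $h$ and vanishes for $|y-\gamma_0(z)|>h$. Hence $E[S_h^2]\le Ch$. Also,
$$
P(\gamma)=\ell(\gamma)-\theta_0\quad\text{whenever }\|\gamma-\gamma_0\|_\infty\le h/2. \tag{3.3}
$$

The function $u\mapsto Q(\gamma^u)$ is $C^2$ and has a minimum at zero. So $Q(\gamma^u)\le Q(\gamma_0)+C_0u^2$ near zero, for some $C_0>0$ that does not involve $h$. Fix $h$, let $t\downarrow0$, and evaluate (2.3) at $\gamma^u$ with $u=ta_0\dot\ell/C_0$. This gives
$$
\min_\Gamma Q_t\le Q(\gamma_0)-t^2a_0^2\dot\ell^2/C_0+o(t^2).
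$$
On the other hand, any minimizer $\gamma_t$ of $Q_t$ satisfies
$$
Q_t(\gamma_t)\ge Q(\gamma_0)-2tP(\gamma_t)a(\gamma_t).
$$
Compactness and uniqueness imply $\|\gamma_t-\gamma_0\|_\infty\to0$. Therefore $a(\gamma_t)\to a_0$ and (3.3) applies to $\gamma_t$. Combining the two bounds,
$$
\liminf_{t\downarrow0}\ \{\ell(\gamma_t)-\theta_0\}/t\ \ge\ c_0:=a_0\dot\ell^2/(2C_0).
$$
The constant $c_0$ does not depend on $h$. Take $S=S_h/c_0$ with $h$ small. Equation (3.1) would give $1\le E[\psi S]\le(\varepsilon E[\psi^2])^{1/2}$ for every $\varepsilon$, which is impossible. This proves (a).

For (b), the two values of $\theta$ eventually differ by more than $2L/\sqrt n$. The chi-squared divergence between the two sample distributions is at most $\exp(16L^2\varepsilon)-1$. For small $\varepsilon$ their total variation distance is at most $1/3$, so the two error probabilities sum to at least $2/3$. *Q.E.D.*

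The proof shows why misspecification matters. When $\bar\pi\ne0$, the slope of the criterion depends on the density along the graph of $\gamma_0$. That slope can be changed by altering an arbitrarily thin layer of the distribution.

## 4 Sobolev Norm Bounds

We now specialize the parameter set in order to obtain exact rates and limit distributions.

**Assumption 2:** *$\mathcal B=L^2(F_X)$ and $\Gamma=\{\gamma\in\mathcal S:\|\gamma\|\le R\}$, where $R>0$ and $\mathcal S$ is the Sobolev Hilbert space of order $\alpha>d$ on $[0,1]^d$.*

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $\mathcal S$. From now on $\ell$ is any continuous linear functional on $\mathcal S$. Examples are weighted averages, weighted average derivatives, and values at a point.

### 4.1 Nondegenerate Distributions

Suppose that the derivative $Q'(\gamma_0)$ at a minimizer is not zero. Then $\bar\pi\ne0$, $\|\gamma_0\|=R$, and $Q'(\gamma_0)g=-2\lambda\langle\gamma_0,g\rangle$ for a multiplier $\lambda>0$. The tangent space of the sphere at $\gamma_0$ is $\mathcal S_0=\{g:\langle\gamma_0,g\rangle=0\}$. Define
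$$
Tg(x)=\frac{\int\partial_a\Lambda(\gamma_0(z),z,x)g(z)\,dz}{f_X(x)},\qquad 
\kappa(z)=\int\bar\pi(x)\,\partial_a^2\Lambda(\gamma_0(z),z,x)\,dx .
$$
Half the Hessian of the Lagrangian is
$$
V(g,\tilde g)=E[Tg(X)\,T\tilde g(X)]+\int\kappa g\tilde g\,dz+\lambda\langle g,\tilde g\rangle. \tag{4.1}
$$

**Definition 1:** *The density $f$ is nondegenerate if $\gamma_0$ is unique, $Q'(\gamma_0)\ne0$, and $V(g,g)>0$ for all nonzero $g\in\mathcal S_0$.*

The first two terms of (4.1) are compact forms on $\mathcal S$. Hence positivity implies $V(g,g)\ge c\|g\|^2$ on $\mathcal S_0$. For every $\ell$ there is then a unique $\Delta\in\mathcal S_0$ with
$$
V(\Delta,g)=\ell(g)\quad\text{for all }g\in\mathcal S_0. \tag{4.2}
$$
It is nonzero unless $\ell$ is a multiple of $\langle\gamma_0,\cdot\rangle$. Equation (4.2) is of the second kind and is always solvable. It takes the place of the restrictive link condition in Severini and Tripathi (2012) and in Assumption 5 of Ichimura and Newey (2022).

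**Theorem 2:** *Suppose that Assumption 2 holds. For the quantile residual, and for the expectile residual with $p\ne1/2$, the nondegenerate densities form an open dense subset of $\mathcal D_s$.*

The result holds for all dimensions of $Z$ and $X$, including equal dimensions. Polynomial densities are dense in $\mathcal D_s$, and for them $T$ has finite rank. So nondegeneracy is compatible with failure of completeness. If instead the adjoint of $T$ is injective, misspecification alone forces the bound to bind, because $Q'(\gamma_0)g=2E[\bar\pi\,Tg]$.

### 4.2 The Gateaux Derivative

The derivative in (3.1) can be computed explicitly. Let
$$
\psi_1(w)=-T\Delta(x)\{\rho(w,\gamma_0)-\bar\pi(x)\}.
$$

**Proposition 2:** *Suppose that Assumption 2 holds, $f$ is nondegenerate, and $H$ has density $f_H\in\mathcal D_s$. For quantiles the derivative in (3.1) equals*
$$
\int\psi_1\,dH+\iint\bar\pi(x)\Delta(z)f_H(\gamma_0(z),z,x)\,dz\,dx. \tag{4.3}
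$$
*For expectiles it equals $\int\psi\,dH$, where*
$$
\psi(w)=\psi_1(w)+\bar\pi(x)\Delta(z)\,|p-1(y<\gamma_0(z))|. \tag{4.4}
$$

The second term of (4.3) is an integral over the graph of $\gamma_0$. It is this term that cannot be represented by a square integrable function.

### 4.3 The Limit Distributions

Let $b(x)$ be a vector of $K$ instruments and let $E_n$ denote a sample average. The estimator $\hat\gamma$ is any minimizer over $\Gamma$ of
$$
\hat Q(\gamma)=E_n[b\,\rho(W,\gamma)]'\,(E_n[bb'])^{-}\,E_n[b\,\rho(W,\gamma)] .
$$

**Assumption 3:** *$K^4/n\to\infty$ and $K^3/n\to0$. Every $\varphi$ in the span of $b$ satisfies $\|\varphi\|_\infty^2\le CK\int\varphi^2dx$. Every $\varphi\in C^k([0,1]^k)$ is within $C\|\varphi\|_{C^k}/K$ of that span in supremum norm.*

Piecewise polynomials of degree $k-1$ on a regular grid have the last two properties.

We also consider a smoothed quantile estimator $\hat\gamma_h$, which replaces $r(u)$ in $\hat Q$ by $\int r(u-ht)J(t)\,dt$. The kernel $J$ is continuous, is supported in $[-1,1]$, integrates to one, and has zero moments of orders $1,\dots,s-1$.

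For the quantile residual define the positive continuous function
$$
\Omega(z)=\int\bar\pi(x)^2f(\gamma_0(z),z,x)\,dx .
$$
Let $B$ be the centered Gaussian process on $\mathcal S$ with $B(0)=0$ and
$$
E[\{B(g)-B(\tilde g)\}^2]=\int\Omega(z)\,|g(z)-\tilde g(z)|\,dz. \tag{4.5}
$$
Thus $B(g)$ is weighted white noise integrated over the region between zero and the graph of $g$. Define
$$
\xi=\arg\min_{g\in\mathcal S_0}\{V(g,g)+2B(g)\}. \tag{4.6}
$$
If $g$ ranged over constants, this would be a rescaled Chernoff (1964) distribution.

**Theorem 3:** *Suppose that Assumptions 2 and 3 hold, $f\in\mathcal D_s$ is nondegenerate, and $\ell$ is not a multiple of $\langle\gamma_0,\cdot\rangle$.*

*(a) For the quantile residual, $\xi$ exists and is unique almost surely, and*
$$
n^{1/3}(\hat\gamma-\gamma_0)\xrightarrow{d}\xi\quad\text{in the norm of }\mathcal S .
$$
*The law of $\ell(\xi)$ is equivalent to Lebesgue measure. In particular $\sqrt n\,|\ell(\hat\gamma)-\theta_0|\to\infty$ in probability.*

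*(b) For the smoothed quantile estimator, if $s\ge2$, $nh^3\to\infty$, and $nh^{2s+1}\to0$, then*
$$
\sqrt{nh}\,\{\ell(\hat\gamma_h)-\theta_0\}\xrightarrow{d}N\Big(0,\ \int J^2\int\Omega\Delta^2\,dz\Big).
$$

*(c) For the expectile residual, $\sqrt n(\hat\gamma-\gamma_0)$ has a Gaussian limit in $\mathcal S$. With $\psi$ as in (4.4),*
$$
\sqrt n\{\ell(\hat\gamma)-\theta_0\}=n^{-1/2}\sum_{i=1}^n\psi(W_i)+o_p(1).
$$

Part (a) has two consequences for inference at nondegenerate densities. Any interval around $\ell(\hat\gamma)$ of length $o_p(n^{-1/3})$ has coverage tending to zero. Subsampling at rate $n^{1/3}$, as in Politis and Romano (1994), is pointwise valid because the limit distribution is continuous.

### 4.4 The Optimal Rate

The next result shows that no estimator improves on the rate of the smoothed estimator.

**Theorem 4:** *Consider the quantile residual under the hypotheses of Theorem 3. Let $\mathcal N$ be any sufficiently small ball in $\mathcal D_s$ around $f$. There is $c>0$ such that*
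$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\tilde f\in\mathcal N}\ \Pr\nolimits_{\tilde f}\big(|\hat\theta-\theta(\tilde f)|\ge c\,n^{-s/(2s+1)}\big)\ge1/3 .
$$
*For $h=n^{-1/(2s+1)}$, uniformly over $\tilde f\in\mathcal N$,*
$$
\|\hat\gamma_h-\gamma(\tilde f)\|=O_p(n^{-s/(2s+1)}).
$$

The exponent does not involve the dimensions, the functional, or the singular values of $T$. A pointwise statement follows as well.

**Corollary 1:** *Consider the quantile residual under Assumption 2, and let $\ell\ne0$. For any sequence of estimators, the densities at which it is root-n consistent for $\theta(f)$ form a meager subset of $\mathcal D_s$.*

## 5 Extensions and Conclusions

Under Assumption 1, misspecified quantile NPIV has no influence function. Under Assumptions 2 and 3, its behavior on an open dense set of densities is a cube root limit, and smoothing attains the best possible rate. Expectiles retain root-n consistency at nondegenerate densities, for all the functionals covered by Theorem 3.

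These results concern the probability limit of the estimator. That limit depends on $R$ when the bound binds, and the rates do not describe recovery of a structural function outside $\Gamma$. The limit distributions are pointwise, and we claim no uniformity as $\lambda\to0$. Genericity refers to the topology of $\mathcal D_s$, which does not control derivatives in $z$. When the bound is slack, or $\Gamma$ is another compact set, Theorem 1 still applies under Assumption 1, but we have not found the limit distribution. Those cases and Sobolev orders $\alpha\le d$ are natural extensions.

## Appendix A: The Population Criterion

We use the following standard facts about $\mathcal S$.

- Its closed balls are compact in supremum norm, and weak convergence implies uniform convergence.
- The log covering number of its unit ball in supremum norm is at most $C\varepsilon^{-d/\alpha}$ (Birman and Solomjak, 1967).
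- Point evaluations are uniformly bounded, so an orthonormal basis $(e_j)$ satisfies $\sum_je_j(z)^2\le C$. In particular $\sum_j\|Te_j\|_2^2<\infty$.

The formula for $\mu$ gives
$$
\|\mu(\gamma)\|_{C^k}\le C,\qquad\|\mu(\gamma)-\mu(\tilde\gamma)\|_{C^k}\le C\|\gamma-\tilde\gamma\|_\infty. \tag{A.1}
$$
It also shows that $Q$, $Q'$, and $Q''$ are jointly continuous in $(f,\gamma)$. Write $Q_{\tilde f}$ for the criterion at the density $\tilde f$, and $\sigma(\gamma)=R^2-\|\gamma\|^2\ge0$. If $\|\gamma_1\|=R$ and $u=\gamma-\gamma_1$, then
$$
-2\langle\gamma_1,u\rangle=\sigma(\gamma)+\|u\|^2. \tag{A.2}
$$
At a nondegenerate $f$, Taylor's theorem and (A.2) give, for $u=\gamma-\gamma_0$,
$$
Q(\gamma)-Q(\gamma_0)=\lambda\sigma(\gamma)+V(u,u)+o(\|u\|^2). \tag{A.3}
$$
For $g\in\mathcal S_0$ and small $\delta$, the point
$$
\gamma[\delta g]=\delta g+(1-\delta^2\|g\|^2/R^2)^{1/2}\gamma_0
$$
has $\sigma=0$ and equals $\gamma_0+\delta g+O(\delta^2)$. Hence $Q(\gamma[\delta g])-Q(\gamma_0)=\delta^2V(g,g)+o(\delta^2)$. These expansions require only that $\gamma_0$ be a minimizer with $Q'(\gamma_0)\neq0$.

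**Lemma A1:** *A nondegenerate $f$ has a neighborhood on which every $\tilde f$ is nondegenerate, $\gamma(\tilde f)$ is continuous, and, for a common $c>0$,*
$$
Q_{\tilde f}(\gamma)-Q_{\tilde f}(\gamma(\tilde f))\ge c\|\gamma-\gamma(\tilde f)\|^2\quad\text{for all }\gamma\in\Gamma .
$$

**Proof:** If $Q(\gamma_j)\to Q(\gamma_0)$, compactness and uniqueness give $\gamma_j\to\gamma_0$ weakly. Since $\|\gamma_j\|\le R=\|\gamma_0\|$, the convergence is in norm. So for each $\eta>0$ there are $\eta'>0$ and a neighborhood of $f$ on which
$$
Q_{\tilde f}(\gamma)\le\min_\Gamma Q_{\tilde f}+\eta'\quad\text{implies}\quad\|\gamma-\gamma_0\|<\eta. \tag{A.4}
$$

Let $\gamma_1$ minimize $Q_{\tilde f}$. For small $\eta$ and $\tilde f$ near $f$, its gradient is nonzero, so $\|\gamma_1\|=R$, and its multiplier $\lambda_1$ is near $\lambda$. Let $\|\gamma-\gamma_0\|<\eta$ and $u=\gamma-\gamma_1$. By (A.2) and continuity of $Q''$,
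$$
Q_{\tilde f}(\gamma)-Q_{\tilde f}(\gamma_1)\ge\lambda_1\sigma(\gamma)+V(u,u)-\varepsilon\|u\|^2,
$$
where $\varepsilon$ can be made arbitrarily small by shrinking $\eta$ and the neighborhood.

Coercivity on $\mathcal S_0$ gives $V(u,u)\ge c\|u\|^2-C\langle\gamma_0,u\rangle^2$. By (A.2),
$$
\langle\gamma_0,u\rangle^2\le2\eta^2\|u\|^2+R\|u\|\{\sigma(\gamma)+\|u\|^2\}.
$$
Since $\|u\|\le2\eta$, the growth bound follows for small $\eta$. For the remaining $\gamma$ it follows from (A.4) and $\|u\|\le2R$.

The growth bound gives uniqueness. Applied along the sphere, it gives positivity of the form (4.1) at $\tilde f$. Continuity follows from (A.4), applied at each $\tilde f$. *Q.E.D.*

**Lemma A2:** *Let $f$ be nondegenerate and $\delta_n\downarrow0$. Let $\gamma_n$ minimize a possibly random $Q_n$ over $\Gamma$, with $\|\gamma_n-\gamma_0\|=O_p(\delta_n)$. Suppose that for each $L$, uniformly over $\gamma=\gamma_0+\delta_ng\in\Gamma$ with $\|g\|\le L$,*
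$$
(Q_n-Q)(\gamma)-(Q_n-Q)(\gamma_0)=2\delta_n^2B_n(g)+o_p(\delta_n^2).
$$
*Suppose that on each ball of $\mathcal S$, $B_n$ converges in distribution in the uniform metric to a process $B_\infty$ whose paths are continuous in supremum norm. Suppose finally that, almost surely, $\mathbb M(g)=V(g,g)+2B_\infty(g)$ tends to infinity with $\|g\|$ on $\mathcal S_0$ and has a unique minimizer $\xi$ there.*

*Then $(\gamma_n-\gamma_0)/\delta_n\to_d\xi$ in $\mathcal S$. If $B_\infty$ is linear, then*
$$
\ell(\gamma_n-\gamma_0)/\delta_n=-B_n(\Delta)+o_p(1).
$$

**Proof:** Put $\mathbb M_n(g)=V(g,g)+2B_n(g)$ and $g_n=(\gamma_n-\gamma_0)/\delta_n$. By (A.3),
$$
\delta_n^{-2}\{Q_n(\gamma)-Q_n(\gamma_0)\}=\lambda\sigma(\gamma)/\delta_n^2+\mathbb M_n(g)+o_p(1).
$$
The left side is nonpositive at $\gamma_n$, so $\sigma(\gamma_n)=O_p(\delta_n^2)$. By (A.2), $g_n$ is within $O_p(\delta_n)$ of its projection $\bar g_n$ on $\mathcal S_0$. Compare $\gamma_n$ with the points $\gamma[\delta_ng]$, and use $\sigma\ge0$ and asymptotic equicontinuity of $B_n$. For each $L$ this gives
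$$
\mathbb M_n(\bar g_n)\le\inf\{\mathbb M_n(g):g\in\mathcal S_0,\ \|g\|\le L\}+o_p(1).
$$

The minimum of $\mathbb M$ is well separated in norm. To see this, take a minimizing sequence. It is bounded, so a subsequence converges weakly and uniformly. Along it every term of $\mathbb M$ converges to its value at the limit, except possibly the weakly lower semicontinuous term $\lambda\|g\|^2$. The limit is therefore a minimizer, hence equals $\xi$, and the norms converge too. Thus the subsequence converges in norm.

Choose $L$ so that $\bar g_n$ and $\xi$ lie in the ball of radius $L$ with probability near one. Near minimizers are continuous under uniform convergence at a well separated minimum. The almost sure representation theorem therefore gives $(\bar g_n,B_n(\Delta))\to_d(\xi,B_\infty(\Delta))$.

If $B_\infty$ is linear, the first order condition and (4.2) give $\ell(\xi)=V(\Delta,\xi)=-B_\infty(\Delta)$. This proves the last claim. *Q.E.D.*

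**Proof of Theorem 2:** Openness is part of Lemma A1. For density we make successive arbitrarily small deviations of the form (2.1). Let $\varphi(y)$ be smooth, equal to one on $[-M+1,M-1]$, and zero near $\pm M$. Recall that an infinite dimensional Banach space is not a countable union of compact sets.

*Step 1: misspecification.* By (A.1), the multiples of the functions $\mu(\gamma)$, $\gamma\in\Gamma$, form a countable union of compact subsets of $C^k$. Choose $q$ outside this set and take $w=\varphi$. Then $\mu_t(\gamma)=\mu(\gamma)-tq$ is nonzero for all $\gamma\in\Gamma$ and $t\ne0$. So we may assume $\min_\Gamma Q>0$, and later small deviations preserve this property.

*Step 2: a strong minimum.* Choose any minimizer $\gamma_0$ and take $q=\bar\pi/\|\bar\pi\|_2$. Take $w=\chi_0(y-\gamma_0(z))$, where $\chi_0\ge0$ is smooth with compact support in $(-1,1)$, $\chi_0(0)=1$, and $\chi_0(u)\le1-cu^2$ for $|u|\le2M$. For $0<t<\|\bar\pi\|_2$ we have $Q_t(\gamma_0)^{1/2}=\|\bar\pi\|_2-t$. The triangle inequality gives
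$$
Q_t(\gamma)^{1/2}\ge\|\bar\pi\|_2-tP(\gamma)\ge Q_t(\gamma_0)^{1/2}+ct\int(\gamma-\gamma_0)^2dz. \tag{A.5}
$$
So $\gamma_0$ is the unique minimizer of $Q_t$. Since $P'(\gamma_0)=0$,
$$
Q_t'(\gamma_0)=(1-t/\|\bar\pi\|_2)\,Q'(\gamma_0).
$$
If this is nonzero, applying (A.5) at $\gamma[\delta g]$ shows that the form (4.1) for $f_t$ is at least a positive multiple of $\int g^2$ on $\mathcal S_0$. Then $f_t$ is nondegenerate.

*Step 3: a nonzero gradient.* By Step 2 we may assume that $\gamma_0$ is unique. Consider the functions
$$
z\mapsto\int\beta(x)\,\partial_a\Lambda(\gamma(z),z,x)\,dx,\qquad\gamma\in\Gamma,\quad\|\beta\|_\infty\le N .
$$
For each $N$ they are uniformly bounded and equicontinuous. Hence there is a continuous $v$ that is not of this form for any $N$. Take $w=y\varphi(y)v(z)$ and $q=\bar\pi$, so that $P(\gamma)=\int v\gamma\,dz$.

Let $\gamma_t$ minimize $Q_t$, and suppose that $Q_t'(\gamma_t)=0$. Since $\mathcal S$ is dense in the continuous functions,
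$$
\int\mu_t(\gamma_t)(x)\,\partial_a\Lambda(\gamma_t(z),z,x)\,dx=t\,v(z)\,E[\bar\pi\,\mu_t(\gamma_t)]\quad\text{for all }z .
$$
As $t\to0$ the last expectation tends to $\|\bar\pi\|_2^2>0$. For small $t\neq0$ the display therefore contradicts the choice of $v$. So $Q_t'(\gamma_t)\ne0$, and one more application of Step 2 finishes the proof. *Q.E.D.*

**Proof of Proposition 2:** Along the mixture path, $\mu_\tau(\gamma)$ is a ratio of functions that are affine in $\tau$. So with $u=\gamma-\gamma_0$,
$$
(Q_\tau-Q)(\gamma)-(Q_\tau-Q)(\gamma_0)=2\tau A(u)+O(\tau\|u\|^2+\tau^2\|u\|).
$$
Here $A(g)$ is the derivative at $\tau=0$ of
$$
\tfrac12Q_\tau'(\gamma_0)g=\iint\mu_\tau(\gamma_0)(x)\,\partial_a\Lambda_\tau(\gamma_0(z),z,x)\,g(z)\,dz\,dx .
$$
Lemma A1 gives $\|\gamma(F_\tau)-\gamma_0\|=O(\tau)$. Lemma A2 then shows that the derivative in (3.1) is $-A(\Delta)$.

At $\tau=0$ we have $f_X(x)\,\partial_\tau\mu_\tau(\gamma_0)(x)=\iint\{\rho(w,\gamma_0)-\bar\pi(x)\}f_H\,dy\,dz$. Writing $\Lambda_H$ for $\Lambda$ computed from $f_H$, we obtain
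$$
A(\Delta)=-\int\psi_1\,dH+\iint\bar\pi(x)\,\partial_a\Lambda_H(\gamma_0(z),z,x)\,\Delta(z)\,dz\,dx-\tfrac12Q'(\gamma_0)\Delta .
$$
The last term is zero because $\Delta\in\mathcal S_0$. Substituting $\partial_a\Lambda_H$ for each residual gives (4.3) and (4.4). Taking $H=F_0$ shows that $E[\psi]=0$. *Q.E.D.*

## Appendix B: The Sample Criterion

We treat the three estimators together. Let $r_n$ be the residual function used in $\hat Q$, and put $\rho_n(\gamma)=r_n(Y-\gamma(Z))$. Define a scale $\bar h$, a bias order $\bar b_n$, and a rate $\delta_n$ as follows.

| Estimator | $\bar h$ | $\bar b_n$ | $\delta_n$ |
|---|---|---|---|
| Quantile | $0$ | $0$ | $n^{-1/3}$ |
| Smoothed quantile, $n^{-1/3}\le h\le n^{-1/(2s+1)}$ | $h$ | $h^s$ | $(nh)^{-1/2}$ |
| Expectile | $1$ | $0$ | $n^{-1/2}$ |

Put $\omega(\delta)=\delta/\sqrt{\max(\delta,\bar h)}$. In each case
$$
\omega(\delta_n)=\sqrt n\,\delta_n^2,\qquad \bar b_n\le\delta_n,\qquad n^{-1/2}\le\delta_n\le n^{-1/3}.
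$$
Also $\omega(t\delta)\le\max(t,\sqrt t)\,\omega(\delta)$. Let $\mathbb G_n=\sqrt n(E_n-E)$, and interpret probabilities as outer probabilities where needed. In Lemmas B1–B3, all constants and stochastic orders are uniform over a small neighborhood of a nondegenerate density, with $\gamma_0$ denoting the minimizer at the sampling density.

**Lemma B1:** *For $\varphi\in L^2(F_X)$ and $0<\delta\le2R$,*
$$
E\sup_{\|\gamma-\gamma_0\|\le\delta}\big|\mathbb G_n[\varphi\{\rho_n(\gamma)-\rho_n(\gamma_0)\}]\big|^2\le C\|\varphi\|_2^2\,\omega(\delta)^2 .
$$

**Proof:** On the relevant bounded range, the variation measure of $r_n$ gives an interval $I$ mass at most $C\min(1,|I|/\bar h)$, read as $C$ when $\bar h=0$. If $\|\gamma-\tilde\gamma\|_\infty\le\eta$, then
$$
|\rho_n(\gamma)-\rho_n(\tilde\gamma)|\le N_\eta:=|dr_n|\big([Y-\tilde\gamma(Z)-\eta,\ Y-\tilde\gamma(Z)+\eta]\big).
$$
The conditional density of $Y$ is bounded, so Fubini's theorem gives $E[N_\eta\mid Z,X]\le C\eta$. Hence $E[N_\eta^2\mid Z,X]\le C\omega(\eta)^2$.

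The class therefore has an envelope of $L^2$ norm at most $C\|\varphi\|_2\omega(\delta)$. Cover the ball at supremum radius $\varepsilon^2\delta$, where $\varepsilon\le1$. This produces at most $\exp(C\varepsilon^{-2d/\alpha})$ brackets of size $C\varepsilon\|\varphi\|_2\omega(\delta)$. The bracketing integral converges because $\alpha>d$.

The first moment of the supremum is bounded by a constant times that integral (van der Vaart, 1998, Corollary 19.35). Its $L^2$ norm is bounded by a constant times the sum of its first moment and the norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.5). *Q.E.D.*

The criterion is invariant to nonsingular transformations of $b$, so take $E[bb']=I$. Let $\beta=E[b\bar\pi]$ and $\bar\pi_K=\beta'b$. Assumption 3 and (A.1) give $|b(x)|^2\le CK$ and $\|\bar\pi_K-\bar\pi\|_\infty\le CK^{-1/2}$. Define
$$
\nu_0=\mathbb G_n[b\{\rho_n(\gamma_0)-\bar\pi_K\}],\qquad A_n(g)=\nu_0'E[b\,Tg],
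$$
$$
\nu(\gamma)=\mathbb G_n[b\{\rho_n(\gamma)-\rho_n(\gamma_0)\}],\qquad U(\gamma)=|\nu(\gamma)|/\sqrt K .
$$
Since $\rho_n(\gamma_0)-\bar\pi_K$ is bounded, $E[\nu_0\nu_0']\le CI$. Therefore
$$
E[A_n(e_j)^2]\le C\|Te_j\|_2^2,\qquad\sup_{\|g\|\le1}|A_n(g)|=O_p(1). \tag{B.1}
$$
Applying Lemma B1 to $\bar\pi_K$ and to each coordinate of $b$ gives
$$
E\sup_{\|\gamma-\gamma_0\|\le\delta}\{U(\gamma)+|\beta'\nu(\gamma)|\}\le C\omega(\delta). \tag{B.2}
$$

**Lemma B2:** *For $\gamma\in\Gamma$ and $u=\gamma-\gamma_0$,*
$$
(\hat Q-Q)(\gamma)-(\hat Q-Q)(\gamma_0)=2n^{-1/2}\{A_n(u)+\beta'\nu(\gamma)\}+\mathcal R_n(\gamma),
$$
*where, with stochastic orders that do not depend on $\gamma$,*
$$
|\mathcal R_n(\gamma)|\le o_p(1)\{\|u\|^2+n^{-1/2}\|u\|+n^{-1/2}U(\gamma)\}+O_p(\bar b_n)\|u\| .
$$

**Proof:** Let $\hat G=E_n[bb']$. The squared Frobenius norm of $\hat G-I$ has mean at most $CK^2/n$. Hence $\hat G^{-1}=I+O_p(K/\sqrt n)$ in operator norm.

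Smoothing replaces $\Lambda(a,\cdot)$ by $\int\Lambda(a+ht,\cdot)J(t)\,dt$, which changes both $\Lambda$ and $\partial_a\Lambda$ by $O(h^s)$. For $\hat\beta=\hat G^{-1}E_n[b\rho_n(\gamma_0)]$ we have $\hat\beta-\beta=\hat G^{-1}E_n[b\{\rho_n(\gamma_0)-\bar\pi_K\}]$. Since $|\nu_0|=O_p(\sqrt K)$,
$$
\hat\beta-\beta=n^{-1/2}\nu_0+O_p(\bar b_n+K^{3/2}/n),\qquad K^{3/2}/n=o(n^{-1/2}). \tag{B.3}
$$

Let $m=E[b\{\mu(\gamma)-\mu(\gamma_0)\}]$ and $\hat m=E_n[b\{\rho_n(\gamma)-\rho_n(\gamma_0)\}]$. By Bessel's inequality,
$$
\hat m=m+e+n^{-1/2}\nu(\gamma),\quad|e|\le C\bar b_n\|u\|,\quad|m|\le C\|u\|,\quad|m-E[b\,Tu]|\le C\|u\|^2 .
$$
The two criteria satisfy
$$
\hat Q(\gamma)-\hat Q(\gamma_0)=2\hat\beta'\hat m+\hat m'\hat G^{-1}\hat m,
$$
$$
Q(\gamma)-Q(\gamma_0)=2\beta'm+|m|^2+O(K^{-2}\|u\|).
$$
The last error consists of products of two projection residuals, each bounded by (A.1) and Assumption 3. It is $o(n^{-1/2})\|u\|$. The remaining difference splits into four parts.

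First, $2\beta'(\hat m-m)=2n^{-1/2}\beta'\nu(\gamma)+O(\bar b_n)\|u\|$.

Second, (B.3) gives
$$
2(\hat\beta-\beta)'(m+e)=2n^{-1/2}A_n(u)+o_p(1)\|u\|^2+\{O_p(\bar b_n)+o_p(n^{-1/2})\}\|u\| .
$$

Third,
$$
n^{-1/2}|(\hat\beta-\beta)'\nu(\gamma)|\le O_p(K/\sqrt n+\sqrt K\,\bar b_n)\,n^{-1/2}U(\gamma)=o_p(1)\,n^{-1/2}U(\gamma).
$$

Fourth,
$$
\big|\hat m'\hat G^{-1}\hat m-|m|^2\big|\le o_p(1)\|u\|^2+O_p(1)\{\sqrt{K/n}\,\|u\|U(\gamma)+(K/n)U(\gamma)^2\}.
$$
The expression in braces is at most $C(K/\sqrt n)^{1/2}\{\|u\|^2+n^{-1/2}U(\gamma)^2\}$. Since $\sup_\Gamma U=O_p(1)$ by (B.2), this term has the required form. *Q.E.D.*

**Lemma B3:** *Each of the three estimators satisfies $\|\hat\gamma-\gamma_0\|=O_p(\delta_n)$.*

**Proof:** Let $\hat u=\hat\gamma-\gamma_0$. Combine $\hat Q(\hat\gamma)\le\hat Q(\gamma_0)$ with Lemmas A1 and B2 and with (B.1). For large $C$ and $n$, on an event of probability arbitrarily near one,
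$$
c\|\hat u\|^2\le C\delta_n\|\hat u\|+Cn^{-1/2}\{U(\hat\gamma)+|\beta'\nu(\hat\gamma)|\}.
$$
Suppose that on this event $2^j\delta_n<\|\hat u\|\le2^{j+1}\delta_n$, with $j$ large. Then the supremum in (B.2), at radius $\min(2^{j+1}\delta_n,2R)$, exceeds $c\,4^j\omega(\delta_n)$. By Markov's inequality this has probability at most $C2^{-j}$. Summing over large $j$ gives the result. *Q.E.D.*

## Appendix C: The Limit Distributions

**Lemma C1:** *The minimizer $\xi$ in (4.6) exists and is unique almost surely. If $\Delta\ne0$, the law of $\ell(\xi)$ is equivalent to Lebesgue measure.*

**Proof:** Write $B(g)=\mathbb W(\phi_g)$, where $\mathbb W$ is white noise on $\mathbb R\times[0,1]^d$ and
$$
\phi_g(u,z)=\Omega(z)^{1/2}\{1(u<g(z))-1(u<0)\}.
$$
By (4.5), the entropy bound, and Dudley's theorem, $B$ has a version that is continuous in supremum norm on balls and satisfies $E\sup_{\|g\|\le L}|B(g)|\le C\sqrt L$. The Borel–Cantelli lemma along $L=2^j$ gives $B(g)=o(\|g\|)$ as $\|g\|\to\infty$. So $\mathbb M(g)=V(g,g)+2B(g)$ grows quadratically on $\mathcal S_0$. It is weakly lower semicontinuous on balls, and therefore has a minimizer.

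For uniqueness we adapt Kim and Pollard (1990, Lemma 2.6). Let $(\zeta_j)$ be an orthonormal basis of $L^2(\mathbb R\times[0,1]^d)$. The variable $N_j=\mathbb W(\zeta_j)$ is independent of the process $B(g)-N_j\int\phi_g\zeta_j$. Given that process, $\min\mathbb M$ is a finite concave function of $N_j$, and each minimizer $g$ supplies the supergradient $2\int\phi_g\zeta_j$. A concave function is differentiable almost everywhere. So almost surely all minimizers share the value of $\int\phi_g\zeta_j$ for every $j$. Since $\Omega>0$, they coincide.

For the last claim, fix $t\in\mathbb R$. Let $g_t\in\mathcal S_0$ solve $V(g_t,g)=t\int\Delta g\,dz$ for all $g\in\mathcal S_0$. By (4.5), $B(g_t+\cdot)-B(g_t)$ has the law of $B$. Completing the square shows that the minimizer $\xi_t$ of $\mathbb M(g)-2t\int\Delta g\,dz$ has the law of $g_t+\xi$.

Let $[g]_L$ be $g$ truncated to $[-L,L]$. Then $\int\Delta[g]_L\,dz$ is the inner product of $\phi_g$ with the square integrable function $\Delta(z)\Omega(z)^{-1/2}1(|u|\le L)$. By the Cameron–Martin theorem, the minimizer $\xi_{t,L}$ of $\mathbb M(g)-2t\int\Delta[g]_L\,dz$ has a law equivalent to that of $\xi$. Since $|[g]_L|\le|g|$, these minimizers and $\xi_t$ all lie in a random ball that does not depend on $L$. On that ball the truncation is inactive for large $L$. Hence $\xi_{t,L}=\xi_t$ for all large integers $L$, almost surely.

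It follows that every null set for $\xi$ is a null set for $g_t+\xi$. Now $\ell(g_t)=V(\Delta,g_t)=t\int\Delta^2dz$ takes every real value. So the null sets of the law $P_\ell$ of $\ell(\xi)$ are invariant under translation. For a Borel set $I$, the integral $\int P_\ell(I-t)\,dt$ equals the Lebesgue measure of $I$. Thus $P_\ell$ and Lebesgue measure have the same null sets. *Q.E.D.*

**Proof of Theorem 3:** In all three cases $\bar b_n=o(\delta_n)$. Lemmas B2 and B3 and the bound (B.2) give the rate and expansion required by Lemma A2, with
$$
B_n(g)=\frac{A_n(g)}{\sqrt n\,\delta_n}+\mathbb G_n\left[\frac{\bar\pi\{\rho_n(\gamma_0+\delta_ng)-\rho_n(\gamma_0)\}}{\omega(\delta_n)}\right]. \tag{C.1}
$$
Here Lemma B1 was used to replace $\bar\pi_K$ by $\bar\pi$.

Consider the functions in square brackets for $\|g\|\le L$. The proof of Lemma B1 gives three properties.

- Their $L^2$ increments are at most $C\|g-\tilde g\|_\infty^{1/2}$.
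- Their log bracketing numbers are at most $C\varepsilon^{-2d/\alpha}$.
- They have an envelope that is bounded in $L^2$ and has supremum at most $C\omega(\delta_n)/\delta_n=o(\sqrt n)$.

By the bracketing central limit theorem for changing classes (van der Vaart, 1998, Theorem 19.28), the second term of (C.1) converges to a Gaussian process with continuous paths, provided that its covariances converge.

*(a)* The first term of (C.1) vanishes by (B.1). Since $\omega(\delta_n)^2=\delta_n$ and $f$ is continuous, the variance of the increment between $g$ and $\tilde g$ tends to $\int\Omega|g-\tilde g|\,dz$. So $B_\infty=B$, and Lemmas A2 and C1 give the result.

*(b)* The first term is $O_p(\sqrt h)$. Here $\omega(\delta_n)=\delta_n/\sqrt h$ and $\delta_n/h\to0$. Substitute $y=\gamma_0(z)+ht$. Uniformly in $t$ and $z$,
$$
\rho_n(\gamma_0+\delta_ng)-\rho_n(\gamma_0)=-(\delta_n/h)\{g(z)J(t)+o(1)\},
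$$
and for large $n$ the left side is zero when $|t|>2$. The covariances therefore tend to $\int J^2\int\Omega g\tilde g\,dz$. A centered Gaussian process with continuous paths and bilinear covariance is linear. The last part of Lemma A2 gives the stated limit.

*(c)* Now $\sqrt n\,\delta_n=1$. By (B.1) and $\sum_j\|Te_j\|_2^2<\infty$, the functionals $A_n$ are tight in the dual of $\mathcal S$. For each fixed $g$, mean square convergence gives
$$
B_n(g)=\mathbb G_n\big[Tg(X)\{\rho(W,\gamma_0)-\bar\pi(X)\}-\bar\pi(X)\,r'(Y-\gamma_0(Z))\,g(Z)\big]+o_p(1).
$$
Hence $B_\infty$ is linear and Gaussian. The minimizer $\xi$ is a bounded linear image of $B_\infty$, so it is Gaussian. Finally $-B_n(\Delta)=\mathbb G_n\psi+o_p(1)$, and Lemma A2 finishes the proof. *Q.E.D.*

## Appendix D: The Optimal Rate

**Proof of Theorem 4:** The upper bound is Lemma B3.

For the lower bound use (2.1) and (3.2) with $v=\Delta$, $q=\bar\pi$, $h=n^{-1/(2s+1)}$, and $t=\varepsilon h^s$. The distance from $f_t$ to $f$ in $\mathcal D_s$ is at most $Cth^{-s}=C\varepsilon$. Also $nt^2E[S_h^2]\le C\varepsilon^2$. For a small fixed $\varepsilon$, therefore, $f_t\in\mathcal N$ and the two sample distributions are within $1/3$ in total variation.

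Let $Q_t^*$ be (2.3) with $P(\gamma)$ replaced by $\int\Delta(\gamma-\gamma_0)\,dz$. Both versions of $P$ are bounded by $C\|\gamma-\gamma_0\|$ uniformly in $h$. By Lemma A1, all minimizers of $Q_t$ and of $Q_t^*$ lie within $Ct$ of $\gamma_0$ in the norm of $\mathcal S$. For small $\varepsilon$ that region is contained in $\{\|\gamma-\gamma_0\|_\infty\le h/2\}$, where the two criteria agree. So they have the same minimizers.

Lemma A2 applies to $Q_t^*$ with $\delta_n=t$ and $B_n(g)=-\|\bar\pi\|_2^2\int\Delta g\,dz$. It gives
$$
\{\theta(f_t)-\theta(f)\}/t\ \longrightarrow\ \|\bar\pi\|_2^2\int\Delta^2dz>0 .
$$
The two values of $\theta$ are thus separated by a positive multiple of $n^{-s/(2s+1)}$. The two point argument used for Theorem 1 finishes the proof. *Q.E.D.*

**Proof of Corollary 1:** By Theorem 2 it suffices to consider nondegenerate densities. For integers $L$ and $N$, let $\mathcal A_{L,N}$ be the set of these densities at which
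$$
\Pr\nolimits_f(\sqrt n\,|\hat\theta-\theta(f)|\le L)\ge3/4\quad\text{for all }n\ge N .
$$
This set is relatively closed, because $\theta$ is continuous and the sample distribution is continuous in total variation. Every nondegenerate density at which $\hat\theta$ is root-n consistent lies in some $\mathcal A_{L,N}$.

Suppose that $\mathcal A_{L,N}$ contains a nonempty open set. By Theorem 4, $\ell$ must be a multiple of $\langle\gamma(f),\cdot\rangle$ throughout that set. Since $\ell\ne0$ and $\|\gamma(f)\|=R$, the minimizer takes at most two values there. But the preceding proof, applied to any functional with $\Delta\ne0$, shows that $\gamma(f)$ takes infinitely many values in every neighborhood. This contradiction shows that each $\mathcal A_{L,N}$ is nowhere dense. *Q.E.D.*
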